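# The Untamed Factor Zoo: Useless Factors as Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-pass regression that keeps every factor in the zoo. A few useless factors are known to distort this regression. We show that many of them repair it, because their estimated betas span the loadings of whatever has been omitted. When diversified portfolios track the factor of interest and the priced risks, the omitted variable bias in the risk premium has worst-case order exactly $1/p_*$, where $p_*$ is an effective number of useless factors. With comparable numbers of assets and periods $T$, the Fama–MacBeth estimate is as accurate as if the factor were traded once the regression includes many more than $T^{1/2}$ useless factors, or many more than $T^{3/4}$ factors of any strength. Both exponents are sharp. We also derive the limiting distribution of the estimated SDF loading. It accounts for the OLS simulation results of Feng, Giglio, and Xiu, and shows when keeping useless factors is more efficient than removing them.

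## 1 Introduction

The usual response to hundreds of candidate factors is to discard most of them. Feng et al. (2020) do so by double selection, and then estimate the loading of a new factor in the stochastic discount factor (SDF). Their Internet Appendix (Feng et al., 2019) also reports a benchmark that discards nothing: ordinary least squares (OLS) on the whole zoo.

This benchmark behaves unexpectedly. In one design it has 300 assets, 240 periods, and 200 controls, of which 196 are redundant or useless. Most of its regressors therefore add little but estimation error. Yet it estimates a loading of 16.76 with a bias of 0.08, against $-2.81$ for double selection, although with much larger variance (their Table A2). What are the useless factors doing in this regression?

We find that they act as controls for the factors that are missing from it. A useless factor has a chance correlation with every omitted factor, so its estimated betas contain a small multiple of the omitted loadings. With $p$ useless factors, some linear combination of the estimated betas measures those loadings as precisely as if the omitted factor had been observed for $p$ periods. The cross-sectional regression uses this combination automatically.

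We establish three results.

1. For a zoo with any mix of strong, weak, redundant, and useless factors, we find the sharp rate at which omitted variable bias disappears from the Fama and MacBeth (1973) risk premium (Theorems 1 and 2). Residuals need not have a factor structure. In a large enough zoo, the textbook $t$-statistic is standard normal although the model is misspecified.
2. For the SDF loading, we find the variance cost of useless factors (Theorem 3). With $n$ assets, homoskedastic errors, and no omitted factor, they multiply the variance under the null by $1+pT/\{(n-p)(T-p)\}$. With omitted factors, they can lower it.
3. The bias can also be removed with factors drawn from a random number generator. In that case the data need be neither Gaussian nor serially independent (Theorem 4).

Our paper relates to three strands of the literature. The first studies a fixed number of useless or weak factors and finds that they invalidate inference (Kan and Zhang, 1999; Kleibergen, 2009; Gospodinov et al., 2014). Two papers in this strand are closest to ours. Kleibergen and Zhan (2015) show that the estimated betas of such factors pick up omitted factor structure and inflate the cross-sectional $R^2$. Anatolyev and Mikusheva (2022) show that this structure worsens the failure of the two-pass estimator. They build a different estimator, which uses sample splitting to proxy for unpriced missing factors. We show that the same contamination makes the unmodified estimator consistent as the number of factors grows, even when the missing factors are priced.

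The second strand removes omitted variable bias by estimating latent factors, through principal components (Giglio and Xiu, 2021) or supervised principal components (Giglio et al., 2025). For a nearly traded factor, Theorem 1 attains the asymptotic variance of the three-pass estimator of Giglio and Xiu (2021) with no eigenvalue gap, no bound on the number of latent factors, and no tuning parameter. Unlike those methods, it does not cover factors with substantial measurement error.

The third strand uses randomness as a tool. The mechanism above is a version of the randomized range finder of Halko et al. (2011), and Fan and Liao (2022) learn factors from prespecified projections. Liao et al. (2023) show that noise predictors improve forecasts by regularizing an overparameterized regression. Our regression is not overparameterized, and the noise removes bias.

Section 2 states the results. Section 3 compares them with the published simulations, and Section 4 concludes. The appendix contains the formal assumptions and the proofs.

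## 2 Methodology

### 2.1 Model Setup

We observe $n$ excess returns $r_t$ and $p$ factors $v_t=(g_t,h_t^\intercal)^\intercal$ for $T$ periods. The factor of interest $g_t$ is a scalar with unit variance. Returns satisfy

$$r_t=\beta(\gamma+v_t)+\beta_o(\gamma_o+f^o_t)+u_t, \tag{1}$$

where $f_t^o$ collects $k$ omitted factors with identity covariance matrix. The vectors $v_t$, $f^o_t$, and $u_t$ have mean zero and are mutually uncorrelated. The SDF is

$$1-\lambda^\intercal v_t-\gamma_o^\intercal f_t^o,\qquad \lambda=\Sigma_v^{-1}\gamma .$$

The first entries $\gamma_g$ and $\lambda_g$ are the risk premium and the SDF loading of $g_t$. Orthogonalizing the omitted factors against $v_t$ does not affect $\gamma_g$. It makes $\lambda$ the coefficient in the projection of the SDF on the zoo. We write $\theta^2=\lambda^\intercal\Sigma_v\lambda$.

Let $\widehat C$ be the $n\times p$ matrix of sample covariances between returns and factors. We study

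$$\widehat\lambda=(\widehat C^\intercal\widehat C)^{-1}\widehat C^\intercal\bar r,\qquad \widehat\gamma=\widehat\Sigma_v\widehat\lambda=(\widehat\beta^\intercal\widehat\beta)^{-1}\widehat\beta^\intercal\bar r. \tag{2}$$

Neither estimator uses the means of the factors. A regression with an intercept gives the same slopes as (2) applied to $n-1$ orthonormal zero-cost portfolios, so it is covered by imposing our assumptions on those portfolios.

Two kinds of quantities govern the results. The first measures how well the test assets track the relevant risks. Let $\omega_g^2$ be the population $1-R^2$ from regressing $g_t$ on $r_t$. Let $\omega^2$ be the largest such $1-R^2$ over nonzero linear combinations of $g_t$, $\lambda^\intercal v_t$, and $\gamma_o^\intercal f_t^o$. If these variables are combinations of the pervasive factors in an approximate factor model, then $\omega^2\asymp 1/n$.

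The second is the *effective number of useless factors*,

$$p_*=1+\sum_{j=1}^p\frac{1}{1+\ell_j}, \tag{3}$$

where $\ell_1,\dots,\ell_p$ are the eigenvalues of $\beta^\intercal\beta\Sigma_v$. A useless or exactly redundant factor adds about one to $p_*$, while a new pervasive factor adds almost nothing. The $\ell_j$ sum to at most the total variance of the $n$ returns. If the average return variance is bounded, Jensen's inequality therefore gives, for every zoo with $p\le n$,

$$p_*\ \ge\ \frac{p^2}{p+\sum_j\ell_j}\ \gtrsim\ \frac{p^2}{n}. \tag{4}$$

### 2.2 Risk Premia with Omitted Factors

Assumption A.1 requires Gaussian i.i.d. data, $n\asymp T$, and $p\le(1-c)\min(n,T)$. It also bounds the average return variance and the Sharpe ratio from above, and idiosyncratic risk from below. It imposes no sparsity or rank condition. Let $\widehat s^2$ be the sample variance of the period-by-period Fama–MacBeth slopes on $g$.

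**Theorem 1.** *Suppose that Assumption A.1 holds.*

*(i) For any zoo and any SDF,*

$$\widehat\gamma_g=\gamma_g+\bar g+O_p\Big(\sqrt{n\omega_g^2/p_*}\Big),\qquad \widehat s^2=1+O_p\big(T^{-1/2}+n\omega_g^2/p_*\big).$$

*(ii) If $\omega\to0$, then*

$$\widehat\gamma_g=\gamma_g+\bar g+O_p\big(n\omega^2/p_*\big).$$

*In particular, if $n\omega^2/p_*=o(T^{-1/2})$, then $T^{1/2}(\widehat\gamma_g-\gamma_g)/\widehat s\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

If $g_t$ were traded, its average excess return would be $\gamma_g+\bar g$. We therefore call the estimator *efficient* when

$$\widehat\gamma_g=\gamma_g+\bar g+o_p(T^{-1/2}). \tag{5}$$

When $\omega^2\asymp1/n$, the remainder in part (ii) is $O_p(1/p_*)$. The next result shows that this rate is attained whatever the strengths of the controls.

**Theorem 2.** *Suppose that Assumption A.1 holds with $\Sigma_v=\mathbb I$, $\Sigma_u=\mathbb I$, $\gamma=0$, $k=1$, and $\gamma_o=1$. Write $\beta=(\beta_g:\beta_h)$. Let $\|\beta_g\|^2=\|\beta_o\|^2=n$ and $\beta_g^\intercal\beta_o=n/2$, and let $\beta_h$ be any matrix whose columns are orthogonal to $\beta_g$ and $\beta_o$. Then $\omega^2\asymp1/n$. If $p_*=o(n)$, then*

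$$|\widehat\gamma_g-\gamma_g-\bar g|\asymp_p 1/p_*.$$

Taking $\beta_h=0$ gives $p_*\asymp p$. Taking $\beta_h^\intercal\beta_h=(n/p)\mathbb I$ gives $p_*\asymp1+p^2/n$, which matches (4). The two theorems thus yield the following thresholds.

**Corollary 1.** *Consider sequences of models that satisfy Assumption A.1 with $\omega^2\lesssim1/n$. The estimator $\widehat\gamma_g$ is consistent, or efficient, along every sequence in a class if and only if the corresponding condition below holds.*

| Class of zoos | Consistent | Efficient |
|---|---|---|
| $\operatorname{rank}(\beta)$ bounded | $p\to\infty$ | $p/T^{1/2}\to\infty$ |
| $\beta$ unrestricted | $p/T^{1/2}\to\infty$ | $p/T^{3/4}\to\infty$ |

As protection against omitted factors, useless controls can thus be better than informative ones. The Fama–MacBeth portfolio for $g_t$ must have zero estimated beta on every control. If a control has true betas, the portfolio can offset a chance correlation by taking a small true exposure to it. If the control has none, this option is unavailable, and with many such controls it is cheaper to hedge the omitted factor itself.

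### 2.3 SDF Loadings

We now turn to $\lambda_g$, the parameter in Feng et al. (2020). Assumption A.2 is a stylized version of their simulation design. Returns depend on the zoo only through a fixed number $K$ of standardized linear combinations $f_t$, so that $\beta v_t=Bf_t$. These combinations are unknown and need not be sparse.

Let $z_t$ be the residual from projecting $g_t$ on $h_t$, with variance $\Sigma_z$, and take $f_{1t}=\Sigma_z^{-1/2}z_t$. Define

$$\nu=\mathrm E\big\|(Z^\intercal Z)^{-1}Z^\intercal\Sigma_u^{1/2}\big\|_{\mathrm F}^2,\qquad \delta=\beta_o^\intercal B(B^\intercal B)^{-1}e_1,$$

where $Z$ has $p-K-k$ independent $\mathcal N(0,\Sigma_u)$ columns. We have $\nu\asymp p/n$, and $\nu=p/(n-p)+o(1)$ if $\Sigma_u\propto\mathbb I$. In general, $\nu$ is the variance term of ridgeless regression in Hastie et al. (2022), with factors in the role of observations.

For comparison, let $\widetilde\lambda_g$ be the oracle estimator that knows $f_t$ and regresses $\bar r$ on the covariances with $f_t$ alone.

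**Theorem 3.** *Suppose that Assumptions A.1 and A.2 hold and $p\to\infty$.*

*(i) We have $T^{1/2}\Pi^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N(0,1)$, where*

$$\Pi=\lambda_g^2+\frac{1+\theta^2}{\Sigma_z}\Big(1+\frac{\nu T}{T-p}\Big)+\frac{\|\gamma_o\|^2}{\Sigma_z}\,\frac{(1+\nu)T^2}{p(T-p)}. \tag{6}$$

*(ii) The oracle satisfies $\widetilde\lambda_g=\lambda_g+\Sigma_z^{-1/2}\{\delta^\intercal\gamma_o+O_p(T^{-1/2})\}$. If $\gamma_o=0$, it obeys the limit in (i) with $\Pi$ replaced by*

$$\lambda_g^2+\frac{1+\theta^2}{\Sigma_z}\big(1+\|\delta\|^2\big).$$

The full regression is asymptotically centered in every case. With no omitted factor, homoskedastic errors, and $\lambda_g=0$, its variance exceeds the oracle's by the factor

$$1+\frac{pT}{(n-p)(T-p)}. \tag{7}$$

Omitted factors can reverse the ranking. If they are unpriced, the full regression is more precise than the oracle exactly when $\nu T/(T-p)<\|\delta\|^2$. This holds eventually whenever $p=o(n)$ and $\delta$ is bounded away from zero. If they are priced, the oracle is generally inconsistent, whereas the full regression converges at rate $p^{-1/2}$. Condition (B.6) of Feng et al. (2019) excludes pervasive residual risk of this kind.

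### 2.4 Simulated Controls

A researcher can manufacture useless factors. The Gaussian randomness in our argument then comes from the researcher's own draws. Assumption A.3 asks only for bounds on sample moments that are standard in approximate factor models.

**Theorem 4.** *Suppose that Assumption A.3 holds. Let $h_t$ consist of $p-1$ independent series of i.i.d. standard normal draws, independent of the data. If $p\to\infty$ and $p/T\to0$, then*

$$\widehat\gamma_g=\gamma_g+\bar g+O_p(1/p)+o_p(T^{-1/2}).$$

*Hence (5) holds when $T^{1/2}\ll p\ll T$.*

## 3 Simulation Evidence

The simulations in Feng et al. (2019) provide a check on (7). We use their Table A4, in which the tested factor has a zero SDF loading. Theorem 3 predicts a root-mean-squared error (RMSE) of

$$\frac{\sigma_0}{\sqrt T}\Big(1+\frac{pT}{(n-p)(T-p)}\Big)^{1/2}.$$

Their calibrated parameters are not reported, so we fit the single constant $\sigma_0=81.5$.

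Table 1: Reported and Predicted RMSE of OLS

| $T$ | $n$ | $p=25$ | $p=50$ | $p=100$ | $p=200$ |
|---|---|---|---|---|---|
| 240 | 100 | 6.17 (6.16) | 8.24 (7.91) | – | – |
| 240 | 200 | 5.47 (5.66) | 6.36 (6.27) | 8.90 (8.67) | – |
| 240 | 300 | 5.41 (5.52) | 5.92 (5.89) | 7.14 (7.17) | 19.69 (18.97) |
| 360 | 100 | 5.01 (5.01) | 6.53 (6.31) | – | – |
| 360 | 200 | 4.51 (4.61) | 5.02 (5.06) | 6.85 (6.63) | – |
| 360 | 300 | 4.42 (4.50) | 4.65 (4.77) | 5.63 (5.59) | 10.31 (10.07) |
| 480 | 100 | 4.32 (4.32) | 5.58 (5.41) | – | – |
| 480 | 200 | 3.96 (3.99) | 4.33 (4.36) | 5.50 (5.60) | – |
| 480 | 300 | 3.79 (3.89) | 3.96 (4.11) | 4.54 (4.75) | 7.73 (7.83) |

Note. Reported values are from Panel B of Table A4 in Feng et al. (2019). Predictions are in parentheses and use the nominal $n$, $p$, and $T$ of that table.

All 27 predictions are within 5% of the reported values, which range from 3.79 to 19.69. The usual degrees-of-freedom factor $n/(n-p)$ would predict 9.11 for the largest entry. Their design has Student $t$ errors and only approximately redundant controls, so it does not satisfy our assumptions exactly.

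## 4 Conclusion

Estimation error in the betas of a large zoo carries information about the risks that the zoo leaves out, and OLS uses it. For the risk premium of a nearly traded factor, this removes omitted variable bias at no first-order cost. For SDF loadings there is a cost, given by (6), which can be smaller than the cost of perfect selection. Theorems 1–3 rely on Gaussian i.i.d. data. Beyond the case in Theorem 4, we have not extended them to other distributions.

## Appendix A Technical Details and Proofs

### A.1 Notation

Limits are taken as $T\to\infty$ along arbitrary sequences of models. We write $a\lesssim b$ for $a=O(b)$, $a\lesssim_p b$ for $a/b=O_p(1)$, and $\asymp$ or $\asymp_p$ when both directions hold. Bars denote time averages, and $\widehat\Sigma_{ab}$ is a sample covariance with divisor $T$. The norms $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the operator and Frobenius norms, $e_j$ is a coordinate vector, and $\iota_T$ is a vector of ones. The letter $G$, with any decoration, denotes a matrix of independent standard normal entries.

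For $X$ of full column rank, let $X^\dagger=(X^\intercal X)^{-1}X^\intercal$, $\mathbb P_X=XX^\dagger$, and $\mathbb M_X=\mathbb I-\mathbb P_X$. The shortest solution of $X^\intercal w=a$ is $X^{\dagger\intercal}a$. We use the identity

$$X^\dagger-Y^\dagger=-X^\dagger(X-Y)Y^\dagger+X^\dagger X^{\dagger\intercal}(X-Y)^\intercal\mathbb M_Y, \tag{A.1}$$

and the following inequality for fixed matrices $L$ and $N$ (Halko et al., 2011, Proposition 10.1):

$$\mathrm E\|LGN\|\le\|L\|\,\|N\|_{\mathrm F}+\|L\|_{\mathrm F}\|N\|. \tag{A.2}$$

### A.2 Technical Assumptions

**Assumption A.1** (Gaussian Panel). *In (1), $(v_t,f_t^o,u_t)$ is Gaussian and i.i.d. over time, and $\Sigma_v$ is nonsingular. For a constant $c>0$,*

$$n\asymp T,\quad p\le(1-c)\min(n,T),\quad \Sigma_u\succeq c\,\mathbb I,\quad \mathrm{Tr}(\Sigma_r)\lesssim n,\quad \theta+\|\gamma_o\|\lesssim1.$$

This assumption allows $k$ to grow and $\|\Sigma_u\|$ to be of order $n$.

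**Assumption A.2** (Redundant and Useless Factors). *We have $\beta v_t=Bf_t$, where $f_t$ is a $K\times1$ linear function of $v_t$ with identity covariance matrix. Moreover, $f_{1t}=\Sigma_z^{-1/2}z_t$, and $\lambda^\intercal v_t$ is in the span of $f_t$. Both $K$ and $k$ are fixed. The eigenvalues of $\Sigma_u$ and of $n^{-1}(B:\beta_o)^\intercal(B:\beta_o)$ are bounded away from zero and infinity.*

Requiring $z_t$ to be in the span of $f_t$ is equivalent to requiring that $\mathrm{Cov}(r_t,v_t)\lambda$ determine $\lambda_g$. Given this, the condition on $\lambda^\intercal v_t$ is a normalization.

**Assumption A.3** (Sample Moments). *We have $r_t=\mathcal B(\gamma_\phi+\phi_t)+u_t$, where $\phi_t=(g_t,f_t^{o\intercal})^\intercal$ has fixed dimension, $\gamma_\phi=(\gamma_g,\gamma_o^\intercal)^\intercal$ is bounded, and $n\asymp T$. The eigenvalues of $n^{-1}\mathcal B^\intercal\mathcal B$ and of $\widehat\Sigma_\phi$ are $\asymp_p1$, and*

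$$\|\bar\phi\|+\|\bar u\|+\|\widehat\Sigma_u\|\lesssim_p1,\qquad \mathrm{Tr}(\widehat\Sigma_u)\gtrsim_p n,\qquad \|\mathcal B^\intercal\bar u\|+\|\mathcal B^\intercal\widehat\Sigma_{u\phi}\|=o_p(n^{1/2}).$$

Under the usual weak dependence conditions, the last two norms are $O_p(1)$.

### A.3 Proof of Main Theorems

We begin with an exact decomposition under Assumption A.1. Let $(f_t,\tilde v_t)$ be an invertible linear transformation of $v_t$ with identity covariance matrix. Its blocks have dimensions $K$, which is bounded, and $q=p-K$. Their risk premia are $\gamma_f$ and $\tilde\gamma$. Rewrite (1) as

$$r_t=B(\gamma_f+f_t)+\alpha+\tilde r_t,\qquad \alpha=\tilde\beta\tilde\gamma+\beta_o\gamma_o,\qquad \tilde r_t=\tilde\beta\tilde v_t+\beta_of_t^o+u_t.$$

Let $\Omega=\beta_o\beta_o^\intercal+\Sigma_u$ and $\widetilde\Sigma=\tilde\beta\tilde\beta^\intercal+\Omega$. If $\lambda^\intercal v_t$ is in the span of $f_t$, then $\tilde\gamma=0$.

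Let $\bar F$ be the $K\times T$ matrix of demeaned $f_t$. Complete $T^{-1/2}\iota_T$ and the columns of $\bar F^\intercal(T\widehat\Sigma_f)^{-1/2}$ to an orthonormal basis of $\mathbb R^T$. In this basis, the series $(\tilde r_t,\tilde v_t)$ is again i.i.d. with the same law, and is independent of $\{f_t\}$. Split it into $(\tilde r_0,\tilde v_0)$, $(\tilde R_1,\tilde V_1)$, and $(\tilde R_2,\tilde V_2)$, with $1$, $K$, and $T-K-1$ columns. Define

$$S=\tilde V_2\tilde V_2^\intercal,\qquad D=\tilde R_2\tilde V_2^\intercal S^{-1/2},\qquad \widehat B=\widehat\Sigma_{rf}\widehat\Sigma_f^{-1}.$$

Direct substitution gives

$$\widehat B=B+T^{-1/2}\tilde R_1\widehat\Sigma_f^{-1/2},\qquad D=\tilde\beta S^{1/2}+\beta_oG_o+\Sigma_u^{1/2}G, \tag{A.3}$$

$$\bar r=\widehat B(\gamma_f+\bar f)+\alpha+\varepsilon,\qquad \varepsilon=T^{-1/2}\big\{\tilde r_0-\tilde R_1\widehat\Sigma_f^{-1/2}(\gamma_f+\bar f)\big\}, \tag{A.4}$$

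$$\widehat\Sigma_{r\tilde v}=\widehat B\,\widehat\Sigma_{f\tilde v}+T^{-1}DS^{1/2},\qquad \widehat\Sigma_{f\tilde v}=T^{-1/2}\widehat\Sigma_f^{1/2}\tilde V_1^\intercal. \tag{A.5}$$

Here $\{f_t\}$, $\tilde r_0$, $(\tilde R_1,\tilde V_1)$, $S$, $G_o$, and $G$ are mutually independent. Since $\mathrm{Tr}(\widetilde\Sigma)\lesssim T$, we have $\|\widehat B-B\|+\|\varepsilon\|\lesssim_p1$. By Lemma 1 and (A.2), the extreme eigenvalues of $S/T$ and of $\Sigma_v^{-1/2}\widehat\Sigma_v\Sigma_v^{-1/2}$ are $\asymp_p1$.

The estimated premium of $f_{jt}$ is $w^\intercal\bar r$, where $w$ is the shortest solution of $\widehat\Sigma_{vr}w=\widehat\Sigma_{vf}e_j$. By (A.5), these equations say that $\widehat B^\intercal w=e_j$ and $D^\intercal w=0$. The Fama–MacBeth portfolio of $f_{jt}$ is therefore $(\mathbb M_D\widehat B)^{\dagger\intercal}e_j$.

*Proof of Theorem 1.* Rotate $f_t^o$ so that only one coordinate is priced, and move the other coordinates into $u_t$. We may thus assume $k=1$.

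*Step 1: Two preliminary bounds.* Let $Q$ be a $T\times p$ orthonormal basis for the demeaned factor series, and let $A=(r_1:\dots:r_T)Q$. Given $\{v_t\}$, the columns of $A$ are independent and Gaussian with covariance $\Omega$. Their mean $A_0$ satisfies $A_0A_0^\intercal=T\beta\widehat\Sigma_v\beta^\intercal$. Lemma 1 gives $\|A^\dagger\|\lesssim_pn^{-1/2}$.

Let $y_t$ be a unit-variance combination of $(v_t,f^o_t)$, and let $x$ satisfy $\mathrm{Var}(y_t-x^\intercal r_t)=\omega_y^2$. Then $c\|x\|^2\le x^\intercal\Sigma_ux\le\omega_y^2$. Since $(1-\omega_y)^2\le\mathrm{Var}(x^\intercal r_t)\lesssim n\|x\|^2$, we also have $n\omega_y^2\gtrsim1$.

Write $\mathbf y=(y_1,\dots,y_T)^\intercal$. The vector $A^\intercal x-Q^\intercal\mathbf y$ is $Q^\intercal$ times the centered series of tracking errors, so its norm is $\lesssim_pT^{1/2}\omega_y$. If $y_t$ is a combination of $v_t$, its Fama–MacBeth portfolio is $A^{\dagger\intercal}Q^\intercal\mathbf y$, and

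$$\|A^{\dagger\intercal}Q^\intercal\mathbf y\|\le\|\mathbb P_Ax\|+\|A^\dagger\|\,\|A^\intercal x-Q^\intercal\mathbf y\|\lesssim_p\omega_y. \tag{A.6}$$

Next, write $D=\tilde\beta S^{1/2}+\Omega^{1/2}G'$ and apply Lemma 3 conditionally on $S$. By eigenvalue interlacing, $1+\mathrm{Tr}(\mathbb I+\tilde\beta^\intercal\tilde\beta)^{-1}\ge\max(1,p_*-K)$. It follows that $\|\Omega^{1/2}\mathbb M_D\|^2\lesssim_pn/p_*$. Because $\mathbb M_D\tilde\beta=-\mathbb M_D\Omega^{1/2}G'S^{-1/2}$ and $\|G'S^{-1/2}\|\lesssim_p1$, we obtain

$$\|\widetilde\Sigma^{1/2}\mathbb M_D\|^2\lesssim_pn/p_*. \tag{A.7}$$

*Step 2: Part (i).* Whenever $f_{1t}=g_t$, (A.4) gives

$$\widehat\gamma_g-\gamma_g-\bar g=\widehat w^\intercal\varepsilon+\widehat w^\intercal\alpha,\qquad \widehat w=(\mathbb M_D\widehat B)^{\dagger\intercal}e_1. \tag{A.8}$$

Take $K=1$. By (A.6) and (A.7), $\|\widehat w\|\lesssim_p\omega_g$ and $\widehat w^\intercal\widetilde\Sigma\widehat w\lesssim_pn\omega_g^2/p_*$. The first claim follows from $\|\varepsilon\|\lesssim_p1$, $p_*\lesssim n$, and $|\widehat w^\intercal\alpha|\le(\theta+\|\gamma_o\|)\|\widetilde\Sigma^{1/2}\widehat w\|$.

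The statistic $\widehat s^2$ is the sample variance of $\widehat w^\intercal r_t$. It equals $\widehat\Sigma_g$ plus the sample variance of the first-pass residuals of this portfolio. Given $\{v_t\}$, the first-pass residuals of the assets are independent of $\widehat w$. The second term thus has conditional mean at most $\widehat w^\intercal\Omega\widehat w\lesssim_pn\omega_g^2/p_*$, which proves the second claim.

*Step 3: The sampling error in part (ii).* Now let $f_t$ be an orthonormal basis for the span of $g_t$ and $\lambda^\intercal v_t$, with $f_{1t}=g_t$. Then $K\le2$ and $\alpha=\beta_o\gamma_o$. Applying (A.6) to each $f_{jt}$ gives $\|(\mathbb M_D\widehat B)^\dagger\|\lesssim_p\omega$. Since $\|\widehat B-B\|\lesssim_p1$ and $\omega\to0$, the same bound holds for $(\mathbb M_DB)^\dagger$.

Let $w=(\mathbb M_DB)^{\dagger\intercal}e_1$. By (A.1), $\|\widehat w-w\|\lesssim_p\omega^2$. The vector $w$ depends only on $D$, so it is independent of $(\tilde r_0,\tilde R_1)$. Using (A.7),

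$$|\widehat w^\intercal\varepsilon|\lesssim_p\omega^2+T^{-1/2}\|\widetilde\Sigma^{1/2}w\|\lesssim_p\omega^2+\omega p_*^{-1/2}. \tag{A.9}$$

Both terms are $\lesssim n\omega^2/p_*$, because $p_*\lesssim n$ and $n\omega^2\gtrsim1$.

*Step 4: The omitted factor.* Suppose that $\gamma_o\ne0$, and let $\kappa=\beta_o^\intercal\widehat w$. Write $A=A_1+\beta_o\xi^\intercal$, where $\xi=Q^\intercal(f^o_1,\dots,f_T^o)^\intercal$. The vector $\xi$ is standard normal and independent of $A_1$ and of $a=Q^\intercal(g_1,\dots,g_T)^\intercal$.

Define $W=(\mathbb M_{\beta_o}A_1)^{\dagger\intercal}$ and $w_g=Wa$. Let $w_o$ be the shortest solution of $A_1^\intercal w=0$ and $\beta_o^\intercal w=1$. For a given value of $\kappa$, the shortest solution of $A^\intercal w=a$ and $\beta_o^\intercal w=\kappa$ is $w_g+\kappa(w_o-W\xi)$. Minimizing its length over $\kappa$ yields

$$\kappa=-\frac{w_g^\intercal(w_o-W\xi)}{\|w_o-W\xi\|^2}. \tag{A.10}$$

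We first bound the numerator. Lemma 1, applied in the orthogonal complement of $\beta_o$, gives $\|W\|\lesssim_pn^{-1/2}$. Let $x_g$ and $x_o$ be the best tracking portfolios for $g_t$ and $f_t^o$. They satisfy $|\beta_o^\intercal x_g|\le\omega$ and $|\beta_o^\intercal x_o-1|\le\omega$. Rescale $x_o$ and subtract a multiple of it from $x_g$, so that $\beta_o^\intercal x_o=1$ and $\beta_o^\intercal x_g=0$. Their norms and tracking errors remain $O(\omega)$. As in Step 1,

$$\|A_1^\intercal x_g-a\|+\|A_1^\intercal x_o\|\lesssim_pT^{1/2}\omega.$$

The vectors $x_g-W(A_1^\intercal x_g-a)$ and $x_o-WA_1^\intercal x_o$ solve the equations whose shortest solutions are $w_g$ and $w_o$. Hence $\|w_g\|+\|w_o\|\lesssim_p\omega$. By the independence of $\xi$, the numerator is $\lesssim_p\omega^2+\omega n^{-1/2}\lesssim\omega^2$.

By Lemma 2(i), the denominator is $\gtrsim_p\|W\|_{\mathrm F}^2$. Let $\Lambda=(\mathbb I+A_0^\intercal A_0/n)^{-1}$, so that $\mathrm{Tr}(\Lambda)\asymp_pp_*-1$. The Cauchy–Schwarz inequality gives

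$$\|W\|_{\mathrm F}^2\ge\mathrm{Tr}(A_1^\intercal A_1)^{-1}\ge\frac{\{\mathrm{Tr}(\Lambda)\}^2}{\|A_1\Lambda\|_{\mathrm F}^2}.$$

Given $\{v_t\}$, the mean of $\|A_1\Lambda\|_{\mathrm F}^2$ is $\mathrm{Tr}\{\Lambda^2(A_0^\intercal A_0+\mathrm{Tr}(\Sigma_u)\mathbb I)\}\lesssim n\mathrm{Tr}(\Lambda)$. Thus $\|W\|_{\mathrm F}^2\gtrsim_p(p_*-1)/n$.

If $p_*\ge2$, we conclude that $|\kappa|\lesssim_pn\omega^2/p_*$. If $p_*<2$, the same bound follows from $|\kappa|\le\|\beta_o\|\|\widehat w\|\lesssim_pn^{1/2}\omega\lesssim n\omega^2$. Together with (A.8) and (A.9), this proves the expansion in (ii). The normal limit follows because $T^{1/2}\bar g\sim\mathcal N(0,1)$ and $\widehat s\to1$ in probability. □

*Proof of Theorem 2.* The columns of $(\beta_g:\beta_o)^{\dagger\intercal}$ track $g_t$ and $f_t^o$ with error variance $O(1/n)$, so $\omega^2\asymp1/n$. By (A.9), $\widehat w^\intercal\varepsilon=o_p(1/p_*)$. It remains to bound (A.10) from below.

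Apply (A.3), with $K=1$, to the returns $r_t-\beta_of_t^o$. This gives $\widehat b=\beta_g+O_p(1)$ and $D_1=\beta_hS^{1/2}+G$. The vectors $w_g$ and $w_o$ are the columns of $\{\mathbb M_{D_1}(\widehat b:\beta_o)\}^{\dagger\intercal}$. Hence $w_g^\intercal w_o$ is the off-diagonal entry of $\{(\widehat b:\beta_o)^\intercal\mathbb M_{D_1}(\widehat b:\beta_o)\}^{-1}$.

Choose coordinates in $\mathbb R^n$ whose first two axes span $\beta_g$ and $\beta_o$. The first two rows of $D_1$ then form a standard Gaussian matrix $G_1$, independent of the remaining rows $D_2$. Put $H=(D_2^\intercal D_2)^{-1}$. Lemma 1 gives $\mathrm{Tr}(H)\lesssim_p1$ and $\|H\|_{\mathrm F}=o_p(1)$. By the Woodbury identity, the leading $2\times2$ block of $\mathbb M_{D_1}$ is

$$(\mathbb I+G_1HG_1^\intercal)^{-1}=\{1+\mathrm{Tr}(H)\}^{-1}\mathbb I+o_p(1).$$

Therefore $n\,w_g^\intercal w_o=-\tfrac23\{1+\mathrm{Tr}(H)\}+o_p(1)$. Given $(A_1,a)$, the numerator of (A.10) is normal with mean $w_g^\intercal w_o$. By Lemma 2(ii), its absolute value is $\gtrsim_p1/n$.

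For the denominator, note that $\|A_1-A_0\|\lesssim_pn^{1/2}$ and $\|W\|\lesssim_pn^{-1/2}$. The geometry of the loadings gives $\|\mathbb M_{\beta_o}A_0x\|^2\ge\frac34\|A_0x\|^2$. Hence, uniformly in $x$,

$$n\|x\|^2+\|A_0x\|^2\lesssim_p\|\mathbb M_{\beta_o}A_1x\|^2.$$

This implies $\|W\|_{\mathrm F}^2\lesssim_p\mathrm{Tr}(\Lambda)/n$. The denominator is therefore $\lesssim_p\|w_o\|^2+\|W\|_{\mathrm F}^2\lesssim_pp_*/n$, and $|\kappa|\gtrsim_p1/p_*$. □

*Proof of Theorem 3.* By rescaling, take $\Sigma_z=1$. We use (A.3)–(A.5) with $\tilde\beta=0$. The coordinates of $(f_t,\tilde v_t)$ other than $f_{1t}$ span $h_t$. Hence $\lambda_g=e_1^\intercal\gamma_f$, and $\widehat\lambda_g=w^\intercal\bar r$, where $w$ is the shortest solution of $\widehat\Sigma_{fr}w=e_1$ and $\widehat\Sigma_{\tilde vr}w=0$. By (A.5), these equations read

$$\widehat B^\intercal w=\widehat\Sigma_f^{-1}e_1,\qquad D^\intercal w=-s,\qquad s=T^{1/2}S^{-1/2}\tilde V_1\widehat\Sigma_f^{-1/2}e_1.$$

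By (A.4),

$$\widehat\lambda_g=e_1^\intercal\widehat\Sigma_f^{-1}(\gamma_f+\bar f)+w^\intercal\varepsilon+w^\intercal\beta_o\gamma_o. \tag{A.11}$$

Since $\tilde\beta=0$, the pair $(S,\tilde V_1)$ is independent of $(\{f_t\},\tilde r_0,\tilde R_1,G_o,G)$. Given those variables, $s$ is spherically symmetric. By the distribution of Hotelling's statistic, its squared length is $T(\widehat\Sigma_f^{-1})_{11}\chi^2_q/\chi^2_{T-p}$. We may therefore represent $s=\tau\eta$, where $\eta$ is standard normal and independent of all other variables, and

$$\tau^2=T(\widehat\Sigma_f^{-1})_{11}/\chi^2_{T-p}=T/(T-p)+o_p(1).$$

*Step 1: Synthetic loadings.* Let $J=(G_oG_o^\intercal)^{1/2}=q^{1/2}\{\mathbb I+o_p(1)\}$. Choose an orthogonal matrix $O$, depending only on $G_o$, with $G_oO=(J:0)$. Then

$$DO=(\beta_oJ+E_o:Z),\qquad O^\intercal\eta=(\eta_o^\intercal,\eta_Z^\intercal)^\intercal, \tag{A.12}$$

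where $(E_o:Z)$ has independent $\mathcal N(0,\Sigma_u)$ columns and is independent of $G_o$. Put $\mathcal B=(B:\beta_o)$ and $\widehat{\mathcal B}=(\widehat B:\beta_o+E_oJ^{-1})$. Then $\|\widehat{\mathcal B}-\mathcal B\|\lesssim_p(n/q)^{1/2}$.

Write $Z=\Sigma_u^{1/2}G_Z$. For any vector $b$, $\|\mathbb M_Z\mathcal Bb\|^2\ge c\|\mathbb M_{G_Z}\Sigma_u^{-1/2}\mathcal Bb\|^2$. The matrix $\mathbb M_{G_Z}$ is a uniformly random projection of rank at least $cn$. Its quadratic forms are beta distributed, so on a given subspace of fixed dimension it equals $(\mathrm{rank}/n)\mathbb I+o_p(1)$. The smallest singular values of $\mathbb M_Z\mathcal B$ and $\mathbb M_Z\widehat{\mathcal B}$ are thus $\gtrsim_pn^{1/2}$. Uniformly in $x$,

$$\|(\mathbb M_Z\widehat{\mathcal B})^\dagger x\|\lesssim_pn^{-1}\|\mathcal B^\intercal\mathbb M_Zx\|+(nq)^{-1/2}\|x\|. \tag{A.13}$$

If $x\sim\mathcal N(0,\Sigma_u)$ is independent of $Z$, the right side is $O_p(q^{-1/2})$. This holds even if $\widehat{\mathcal B}$ depends on $x$.

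*Step 2: The portfolio.* Let $w_0=-\tau Z^{\dagger\intercal}\eta_Z$. Then

$$w=w_0+(\mathbb M_Z\widehat{\mathcal B})^{\dagger\intercal}d,\qquad d=\begin{pmatrix}\widehat\Sigma_f^{-1}e_1\\-\tau J^{-1}\eta_o\end{pmatrix}-\widehat{\mathcal B}^\intercal w_0,$$

because this vector satisfies the constraints and lies in the span of $(\widehat{\mathcal B}:Z)$. The vector $\eta_Z$ is independent of $(\widehat{\mathcal B},Z)$, and $\|Z^\dagger\widehat{\mathcal B}\|_{\mathrm F}\lesssim_p1$ by Lemma 1. Hence $\|d\|\lesssim_p1$.

Let $u_0$ and $U_1$ be the idiosyncratic parts of $\tilde r_0$ and $\tilde R_1$. By (A.13), $w^\intercal x=w_0^\intercal x+o_p(1)$ for every column $x$ of $(u_0:U_1:E_o)$.

The matrix $\Xi=Z^\dagger\Sigma_uZ^{\dagger\intercal}$ has norm $O_p(1/n)$, so $w_0^\intercal\Sigma_uw_0=\tau^2\mathrm{Tr}(\Xi)+o_p(1)$. By (A.1), the gradient of $\mathrm{Tr}(\Xi)$ with respect to $G_Z$ has norm $\lesssim n^{1/2}\|Z^\dagger\|^3$. The function is smooth outside the rank-deficient matrices, which almost every line avoids. Lemma 1 and the Gaussian Poincaré inequality, $\mathrm{Var}\,\varphi(G)\le\mathrm E\|\nabla\varphi(G)\|_{\mathrm F}^2$, give $\mathrm{Tr}(\Xi)=\nu+O_p(1/n)$. Thus

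$$w_0^\intercal\Sigma_uw_0=\nu T/(T-p)+o_p(1). \tag{A.14}$$

*Step 3: The limit.* The constraint associated with the first block of (A.12) gives

$$\beta_o^\intercal w=-J^{-1}(\tau\eta_o+E_o^\intercal w)=-q^{-1/2}\{\tau\eta_o+E_o^\intercal w_0+o_p(1)\}.$$

In particular, $\beta_o^\intercal w=o_p(1)$. Substituting in (A.11),

$$\begin{aligned}T^{1/2}(\widehat\lambda_g-\lambda_g)={}&T^{-1/2}\sum_{t=1}^T\{f_{1t}(1-\gamma_f^\intercal f_t)+\lambda_g\}+w_0^\intercal(u_0-U_1\gamma_f)\\&-(T/q)^{1/2}\gamma_o^\intercal(\tau\eta_o+E_o^\intercal w_0)+o_p(\Pi^{1/2}).\end{aligned}$$

The first term is asymptotically normal with variance $1+\theta^2+\lambda_g^2$. Given $(\{f_t\},\tau,w_0)$, the next two terms are independent centered normals with variances

$$(1+\theta^2)\,w_0^\intercal\Sigma_uw_0\qquad\text{and}\qquad(T/q)\|\gamma_o\|^2(\tau^2+w_0^\intercal\Sigma_uw_0).$$

Part (i) follows from (A.14) and $q/p\to1$.

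For the oracle, (A.11) holds with $w=\widehat B^{\dagger\intercal}\widehat\Sigma_f^{-1}e_1$. By (A.1), $\|w-B^{\dagger\intercal}e_1\|\lesssim_p1/n$. Hence $\beta_o^\intercal w=\delta+O_p(n^{-1/2})$, and $T^{1/2}w^\intercal\varepsilon=e_1^\intercal B^\dagger(\tilde r_0-\tilde R_1\gamma_f)+o_p(1)$. The leading term is normal and independent of $\{f_t\}$, with variance $(1+\theta^2)\|\delta\|^2+O(1/n)$. This proves (ii). □

*Proof of Theorem 4.* We condition on the data. Replace $f_t^o$ by its standardized in-sample residual on $g_t$. This change of basis and its inverse are bounded in probability. It preserves $\gamma_g$ and the bounds in Assumption A.3.

Let $\mathcal B'=(b':\beta_o')=\widehat\Sigma_{r\phi}\widehat\Sigma_\phi^{-1}$, and let $\Psi$ be the sample covariance matrix of the corresponding regression residuals. Since $\|\widehat\Sigma_{u\phi}\|^2\le\|\widehat\Sigma_u\|\|\widehat\Sigma_\phi\|$, we have $\|\mathcal B'-\mathcal B\|\lesssim_p1$, $\|\Psi\|\lesssim_p1$, and $\mathrm{Tr}(\Psi)\gtrsim_pn$. Moreover,

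$$\bar r=\mathcal B'(\gamma_\phi+\bar\phi)+\varepsilon,\qquad \varepsilon=\bar u-\widehat\Sigma_{u\phi}\widehat\Sigma_\phi^{-1}(\gamma_\phi+\bar\phi),$$

with $\|\varepsilon\|\lesssim_p1$ and $\|\mathcal B'^\intercal\varepsilon\|=o_p(n^{1/2})$.

The portfolio $\widehat w$ is the shortest solution of $b'^\intercal w=1$ and $D^\intercal w=0$, where $D=T^{1/2}(\widehat\Sigma_{rh}-b'\widehat\Sigma_{gh})$. Given the data, $D$ has the law of $\beta_o'G_o+\Psi^{1/2}G$ with $q=p-1$ columns. Rotate it as in (A.12), and put $\widehat{\mathcal B}=(b':\beta_o'+E_oJ^{-1})$. Then $\widehat w=(\mathbb M_Z\widehat{\mathcal B})^{\dagger\intercal}e_1$.

Since $q=o(n)$, Lemma 2(iii) gives $\|Z^\dagger\|\lesssim_pn^{-1/2}$. Also $\|Z^\intercal\mathcal B'\|\lesssim_p(nq)^{1/2}$, so $\|\mathbb P_Z\mathcal B'\|\lesssim_pq^{1/2}=o(n^{1/2})$. It follows that (A.13) holds with $\mathcal B'$ in place of $\mathcal B$, and that $\|\mathcal B'^\intercal\mathbb M_Z\varepsilon\|=o_p(n^{1/2})$. Applying (A.13) to $\varepsilon$ and to the columns of $E_o$,

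$$\widehat w^\intercal\varepsilon=o_p(T^{-1/2}),\qquad \beta_o'^\intercal\widehat w=-J^{-1}E_o^\intercal\widehat w=O_p(1/q).$$

Substituting these bounds and $b'^\intercal\widehat w=1$ in $\widehat\gamma_g=\widehat w^\intercal\bar r$ proves the theorem. □

### A.4 Proof of Lemmas

The first lemma is a moment version of a bound of Bürgisser and Cucker (2010), and the second collects standard Gaussian estimates. We include proofs for completeness. The third lemma adapts the range finder argument of Halko et al. (2011) to a matrix with an arbitrary mean.

**Lemma 1.** *Let $A$ be $n\times j$ with $j\le(1-c)n$. Suppose that its columns are independent and Gaussian, with arbitrary means and a common covariance matrix $\succeq c\,\mathbb I$. Then $\mathrm E\|A^\dagger\|^s\lesssim n^{-s/2}$ for every fixed $s>0$, uniformly in the means.*

*Proof of Lemma 1.* By conditioning on part of the noise and rescaling, we may take the covariance matrix to be $\mathbb I$. For a unit vector $x$, rotate the columns so that $x=e_1$. Then $1/\{x^\intercal(A^\intercal A)^{-1}x\}$ is the squared distance from the first column to the span of the others. It is stochastically larger than $\chi^2_{n-j+1}$. With $m=\lfloor(n-j)/4\rfloor$,

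$$\mathrm E\{x^\intercal(A^\intercal A)^{-1}x\}^m\le\prod_{i=1}^m(n-j+1-2i)^{-1}\le\Big(\frac2{n-j}\Big)^m.$$

Now average over $x$ uniform on the sphere. Keeping only the largest eigenvalue of $(A^\intercal A)^{-1}$, the left side is at least $\mathrm E\|A^\dagger\|^{2m}\,\mathrm Ex_1^{2m}$, where

$$\mathrm Ex_1^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{j+2i}\ge\frac{m!}{n^m}\ge\Big(\frac m{en}\Big)^m.$$

Hence $(\mathrm E\|A^\dagger\|^{2m})^{1/m}\le2en/\{m(n-j)\}\lesssim1/n$. Since $m\to\infty$, Jensen's inequality gives the claim. □

**Lemma 2.** *Let $0<\epsilon\le1/2$.*

*(i) For standard normal $\xi$, fixed $w$, and fixed $W\neq0$, $\mathrm P(\|w-W\xi\|^2\le\epsilon\|W\|_{\mathrm F}^2)\le(e\epsilon)^{1/2}$.*

*(ii) If $Y$ is normal with mean $\mu\neq0$, then $\mathrm P(|Y|\le\epsilon|\mu|)\le\epsilon$.*

*(iii) There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\Lambda\succeq0$ and $\rho=\mathrm{Tr}(\Lambda)/\|\Lambda\|$. If $G$ has at most $c_0\rho$ columns, then $G^\intercal\Lambda G\succeq\frac12\mathrm{Tr}(\Lambda)\mathbb I$ with probability at least $1-2e^{-c_0\rho}$.*

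*Proof of Lemma 2.* (i) For $s>0$,

$$\mathrm Ee^{-s\|w-W\xi\|^2}\le\det(\mathbb I+2sW^\intercal W)^{-1/2}\le(1+2s\|W\|_{\mathrm F}^2)^{-1/2}.$$

Apply Markov's inequality with $s=1/(2\epsilon\|W\|_{\mathrm F}^2)$.

(ii) At distance at least $|\mu|/2$ from its mean, any normal density is at most $1/(2|\mu|)$. The interval has length $2\epsilon|\mu|$.

(iii) For a fixed unit vector $x$, Bernstein's inequality for weighted chi-squared variables shows that $|x^\intercal G^\intercal\Lambda Gx-\mathrm{Tr}(\Lambda)|>\mathrm{Tr}(\Lambda)/4$ has probability at most $2e^{-c_1\rho}$, with $c_1$ absolute. If $G$ has $j$ columns, the unit sphere has a $1/4$-net with at most $9^j$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. A union bound proves the claim for $c_0\le c_1/(1+\log9)$. □

**Lemma 3.** *Let $D=D_0+\Omega^{1/2}G$ be $n\times q$ with $q\le n$, where $D_0$ is nonrandom and $\mathrm{Tr}(\Omega)\lesssim n$. With $\Lambda=(\mathbb I+D_0^\intercal D_0/n)^{-1}$,*

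$$\|\Omega^{1/2}\mathbb M_D\|^2\lesssim_p\frac{n}{1+\mathrm{Tr}(\Lambda)}.$$

*Proof of Lemma 3.* Put $m=\mathrm{Tr}(\Lambda)$. If $m$ is bounded, the claim follows from $\|\Omega\|\lesssim n$. Passing to subsequences, we may assume $m\to\infty$. Note that $\|\Lambda\|\le1$ and $\|D_0\Lambda^{1/2}\|\le n^{1/2}$.

Let $P$ project on the leading $\lfloor c_0m\rfloor$ eigenvectors of $\Omega$. Then $\|(\mathbb I-P)\Omega\|\le\mathrm{Tr}(\Omega)/(c_0m)\lesssim n/m$. By (A.2),

$$\mathrm E\|(\mathbb I-P)\Omega^{1/2}G\Lambda^{1/2}\|\le\|(\mathbb I-P)\Omega\|^{1/2}m^{1/2}+\{\mathrm{Tr}(\Omega)\}^{1/2}\lesssim n^{1/2}.$$

Every unit vector $w$ with $D^\intercal w=0$ satisfies

$$\Lambda^{1/2}G^\intercal P\Omega^{1/2}w=-\Lambda^{1/2}D_0^\intercal w-\Lambda^{1/2}G^\intercal(\mathbb I-P)\Omega^{1/2}w.$$

The right side has norm $\lesssim_pn^{1/2}$, uniformly in $w$. By Lemma 2(iii), $PG\Lambda G^\intercal P\succeq(m/2)P$ with probability approaching one. On that event, the left side has norm at least $(m/2)^{1/2}\|P\Omega^{1/2}w\|$. Hence $\|P\Omega^{1/2}w\|^2\lesssim_pn/m$ uniformly in $w$. Adding $\|(\mathbb I-P)\Omega^{1/2}w\|^2\lesssim n/m$ gives the result. □
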